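\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tri}{\hfill$\triangle$}
\newenvironment{pfof}[1]{\par\vspace{1ex}\noindent\textit{Proof of #1:}\ }{\hfill$\square$\par\vspace{1ex}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{\Large\bf Vibrational Stabilization of Network Systems with Unknown Time-Varying Couplings: Exact Conditions on Edge Placement}
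\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vibrational control can stabilize a network system whose states cannot be measured. Existing designs for networks, however, are computed from the coupling weights, which are often as inaccessible as the states. In this paper, we consider networks of uniformly stable scalar nodes whose couplings are unknown and may change over time. Only the graph and bounds on the size and variation of the dynamics are known. We determine exactly which sets of edges admit, for every value of the bounds, one open-loop linear modulation that stabilizes all such networks. For linear networks, every directed cycle must meet a cycle of vibrated edges, or contain an edge leading from the end of a path of vibrated edges back to its start. For global stabilization of Lipschitz nonlinear networks, every directed cycle must meet a cycle of vibrated edges. When these conditions hold, finite sums of sinusoids suffice. When they fail, no open-loop modulation of the chosen edges works, whatever its amplitude, frequency, or mean. In the linear case, the at most $n-1$ edges of a depth-first search forest satisfy the condition on every directed graph with $n$ nodes.
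\end{abstract}

\section{Introduction}

Individually stable units can lose stability once they are connected. If their states cannot be measured, feedback is not available to repair this. Vibrational control offers an alternative: some parameters are modulated by fast zero-mean signals that are fixed in advance \cite{Meerkov,BBM}. It has been proposed as a model of deep brain stimulation, in which the modulated parameters are the connections of a neural network \cite{Qin23}.

Nobili et al.\ \cite{Nobili} posed the structural version of this problem: which edges should be vibrated, and can this be read from the graph alone? For linear networks of stable nodes in which opposite edges have equal signs, they showed that stabilization is possible if deleting all bidirected edges leaves an acyclic graph. They left open both necessary and sufficient conditions and the nonlinear case. Moreover, although their condition involves only the graph, their input is tuned to cancel particular weights. In a network whose states cannot be measured, the weights are rarely known, and they may drift.

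We therefore ask where vibrations must be injected when \emph{neither the states nor the couplings} are known. We answer this question exactly, for linear and for Lipschitz nonlinear networks of stable scalar nodes with time-varying couplings.

\textbf{Related work}.
If every entry of a nonderogatory matrix may be vibrated, stabilization is possible exactly when its trace is negative \cite{Meerkov}. Local results for nonlinear systems appear in \cite{BBM}. Stabilization by noise \cite{ACW} and by rotation \cite{CDI} spreads the damping over all directions by means of fast rotations, an idea that we use on vibrated cycles.

The closest works are \cite{Nobili} and its sequels \cite{Qin23,Qin24}. In \cite{Qin24}, joint vibrations are used to modify, remove, and create edges, which yields broader sufficient conditions for known constant weights. Belabbas et al.\ \cite{BBLZ} characterize the sparsity patterns that support a stable time-varying linear system. There, the designer chooses all admissible entries and there is no unknown drift. Patterns that tolerate arbitrarily large uncertainty have been studied for state feedback \cite{Wei}. Sets of nodes that meet every cycle are known to determine the dynamics of dissipative nonlinear networks when their states are prescribed \cite{Fiedler}. Such sets reappear in our nonlinear condition, although here no state can be prescribed. We are not aware of an earlier exact condition on the placement of open-loop edge inputs for unknown couplings.

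\textbf{Paper contribution}.
We make three contributions. First, we characterize the sets of edges from which, for arbitrary given bounds, one input stabilizes all linear networks within those bounds (Theorem~\ref{th:lin}). The design makes the edges that close cycles act skew-symmetrically, which requires no knowledge of their weights. Second, we obtain the corresponding characterization for global stabilization of Lipschitz nonlinear networks (Theorem~\ref{th:non}). In both theorems, necessity holds against all open-loop inputs on the chosen edges and uses couplings that vary in time. For constant linear couplings, we prove necessity against classical high-frequency vibrations. Third, we show that at most $n-1$ edges in the linear case, and $2(n-1)$ in the nonlinear case, suffice on every graph, while finding the smallest number is NP-hard (Theorem~\ref{th:place}). In particular, neither the graph condition nor the sign condition of \cite{Nobili} is needed for vibrational stabilizability.

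\textbf{Notation}.
The edge from $j$ to $i$ is $(j,i)$, and it corresponds to the matrix entry $ij$. Paths and cycles are directed, and a DAG is a graph without cycles. We write $e_i$ for the $i$th unit vector, $E_{ij}=e_ie_j^\top$, $\|\cdot\|$ for the Euclidean norm, and $\E$ for expectation.

\section{Problem formulation}

\subsection{Uncertain network systems}

Let $\CG=(\CV,\CE)$ be a directed graph without self-loops, where $\CV=\{1,\dots,n\}$. We study $\dot x=f(t,x)$, with $x\in\R^n$ and $t\ge0$. Apart from $\CG$, the designer knows only a number $R\ge1$ for which the following holds.

\begin{assumption}\label{as}
(i) $f(t,0)=0$. Each $f_i$ depends only on $t$, $x_i$, and the $x_j$ with $(j,i)\in\CE$, and it is $R$-Lipschitz in each state variable.

(ii) The function $x_i\mapsto f_i(t,x)+x_i$ is nonincreasing.

(iii) There is a nondecreasing function $\mu$ such that $\mu(t+1)-\mu(t)\le R$ and
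\[
\|f(t,x)-f(t',x)\|\le|\mu(t)-\mu(t')|\,\|x\|
\]
for all $t,t',x$. \tri
\end{assumption}

Condition (ii) says that each node is stable, with time scaled so that its decay rate is at least one. Condition (iii) allows both drift and jumps, with bounded total variation per unit time.

Let $\CN_R$ be the class of all such $f$. Let $\CL_R\subset\CN_R$ consist of the linear systems $f(t,x)=M(t)x$, and let $\CC_R\subset\CL_R$ consist of those with constant $M$. For linear systems, (i) and (ii) mean that $-R\le m_{ii}\le-1$, that $|m_{ij}|\le R$ for $(j,i)\in\CE$, and that all other entries vanish. Weights may have either sign or be zero. After a change of time scale, every system considered in \cite{Nobili} belongs to some $\CC_R$.

\subsection{Vibrational control without knowledge of the couplings}

A \emph{placement} is a set of edges $\CF\subseteq\CE$. An \emph{input on} $\CF$ is a locally integrable matrix function $U(t)$ with $u_{ij}=0$ unless $(j,i)\in\CF$. The controlled system is
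\begin{equation}\label{sys}
\dot x=f(t,x)+U(t)x.
\end{equation}
Thus inputs act linearly, and only on edges. A \emph{vibration} is an input of the form
\begin{equation}\label{vib}
U(t)=\frac1\varepsilon V\Big(\frac t\varepsilon\Big),\qquad\varepsilon>0,
\end{equation}
where the \emph{waveform} $V$ is a continuous zero-mean input on $\CF$. Our designs use \emph{sinusoidal} waveforms, by which we mean finite sums $V(s)=\sum_{k\ge1}V_k\sin(ks)$.

\begin{definition}
An input \emph{stabilizes a class of systems with rate} $\gamma>0$ if there is $\kappa$ such that, for every $f$ in the class, every solution of \eqref{sys} satisfies
\[
\|x(t)\|\le\kappa e^{-\gamma(t-t_0)}\|x(t_0)\|,\qquad t\ge t_0\ge0.
\]
\end{definition}

Our goal is to find all placements on which $\CL_R$, or $\CN_R$, can be stabilized for every $R$. The input may depend on $R$, but not on $f$.

\section{Vibrational Control of Uncertain Network Systems}

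\subsection{Averaged system and invariants of a placement}

Write $j\preceq i$ if $j=i$ or $\CF$ contains a path from $j$ to $i$. A node is \emph{free} if it lies on no cycle of $(\CV,\CF)$. The other nodes split into strongly connected components of $(\CV,\CF)$, each with at least two nodes, which we call \emph{blocks}. On the free nodes, $\preceq$ is a partial order.

Given an input $U$, let $\Psi$ solve $\dot\Psi=U\Psi$ with $\Psi(0)=I$, and put
\[
\ell_i(t)=e_i^\top\Psi(t),\qquad b_i(t)=\Psi(t)^{-1}e_i.
\]
The first lemma records what no input can change. All lemmas are proved in the Appendix.

\begin{lemma}\label{le:inv}
For every input on $\CF$ and all $t,t'$, we have $\det\Psi(t)=1$ and
\begin{align}
\ell_i(t)b_j(t')&=0\quad\text{if }j\not\preceq i,\label{zero}\\
\ell_i(t)b_i(t')&=1\quad\text{if $i$ is free}.\label{one}
\end{align}
\end{lemma}

When we discuss a waveform $V$, the symbols $\Psi,\ell_i,b_i$ refer to $d\Psi/ds=V\Psi$. We call $V$ \emph{regular} if $\Psi$ and $\Psi^{-1}$ are almost periodic, which is the usual setting for averaging \cite{Meerkov,BBM}. Setting $x=\Psi(t/\varepsilon)z$ and averaging over the fast time gives the vector field
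\[
\bar f(t,z)=\lim_{S\to\infty}\frac1S\int_0^S\Psi(s)^{-1}f(t,\Psi(s)z)\,ds.
\]
As in \cite{Nobili}, we call $\dot z=\bar f(t,z)$ the \emph{functional system}. We need a version of the averaging theorem that is global and uniform in $f$.

\begin{lemma}\label{le:avg}
Let $\Psi$ be $2\pi$-periodic, $Q$ positive definite, and $0<\gamma<\gamma_0$. There is $\varepsilon^*>0$ such that, for every $\varepsilon<\varepsilon^*$, the vibration \eqref{vib} stabilizes with rate $\gamma$ the class of all $f\in\CN_R$ that satisfy $z^\top Q\bar f(t,z)\le-\gamma_0z^\top Qz$ for all $t,z$. \tri
\end{lemma}

\subsection{Vibrational stabilizability}

The two conditions are expressed through two subgraphs of $\CG$.

\begin{definition}
The \emph{free subgraph} $\CG_0$ is the subgraph of $\CG$ induced by the free nodes. An edge $(j,i)$ of $\CG_0$ is a \emph{return edge} if $i\preceq j$. The \emph{residual} $\hat\CG$ is obtained from $\CG_0$ by deleting the return edges.
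\end{definition}

\begin{theorem}[\textbf{Linear networks}]\label{th:lin}
Let $\CF$ be a placement.

(I) Suppose that $\hat\CG$ is a DAG. For every $R\ge1$ and $\gamma\in(0,1)$, there is a sinusoidal waveform on $\CF$ such that \eqref{vib} stabilizes $\CL_R$ with rate $\gamma$ for all sufficiently small $\varepsilon$.

(II) Suppose that $\hat\CG$ has a cycle. For every input on $\CF$, there is $f\in\CL_8$ for which \eqref{sys} has an unbounded solution.

(III) Suppose that $\hat\CG$ has a cycle, and let $R=n^{3/2}$. For every regular waveform on $\CF$, there is $f\in\CC_R$ for which \eqref{sys}--\eqref{vib} has an unbounded solution for all sufficiently small $\varepsilon$. \tri
\end{theorem}

\begin{theorem}[\textbf{Nonlinear networks}]\label{th:non}
Let $\CF$ be a placement.

(I) Suppose that $\CG_0$ is a DAG. For every $R\ge1$ and $\gamma\in(0,1)$, there is a sinusoidal waveform on $\CF$ such that \eqref{vib} stabilizes $\CN_R$ with rate $\gamma$ for all sufficiently small $\varepsilon$.

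(II) Suppose that $\CG_0$ has a cycle. There is a number $R_n$, depending only on $n$, such that for every input on $\CF$ there is $f\in\CN_{R_n}$ for which \eqref{sys} has an unbounded solution. \tri
\end{theorem}

Consequently, $\CL_R$ can be stabilized from $\CF$ for every $R$ if and only if $\hat\CG$ is a DAG, and $\CN_R$ can be stabilized for every $R$ if and only if $\CG_0$ is a DAG. Both conditions can be checked in polynomial time. For these two tasks, any placement that works with some open-loop input also works with sinusoidal vibrations.

\begin{remark}
No input achieves a rate above one: for $f=-x$, the transition matrix of \eqref{sys} has determinant $e^{-n(t-t_0)}$. Also, by linearization, the vibration of Theorem~\ref{th:lin}(I) stabilizes \emph{locally} every time-invariant $C^1$ network with $f(0)=0$ whose Jacobian at the origin lies in $\CC_R$. \tri
\end{remark}

\begin{example}
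Let $\CE=\{(1,2),(2,3),(3,1),(1,3)\}$. For $\CF=\{(1,3)\}$, the edge $(3,1)$ is a return edge and $\hat\CG$ is a DAG. For $\CF=\{(3,1)\}$, the cycle $1\to2\to3\to1$ remains in $\hat\CG$. The second placement is the one selected in \cite{Nobili}, and it works for known constant weights with $m_{13}m_{31}>0$. Thus uncertainty changes where the input must go. Neither placement satisfies the nonlinear condition, but their union does. \tri
\end{example}

\subsection{Design of vibrational control}

The mechanism is already visible with two nodes.

\begin{example}
Let $M$ be constant with $m_{11}=m_{22}=-1$, and let $V(s)=\sqrt{2c}\cos(s)E_{21}$. The functional system has the matrix
\[
\bar M=\begin{bmatrix}-1&m_{12}\\m_{21}-c\,m_{12}&-1\end{bmatrix}.
\]
The design in \cite{Nobili} takes $c=m_{21}/m_{12}$ to remove an edge. Observe instead that $m_{12}$ drops out of the derivative of $cz_1^2+z_2^2$, whatever its value. This derivative is negative definite as soon as $c>R^2/4$. \tri
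\end{example}

To extend this, we first choose the statistics of $\Psi$ and then find a waveform that reproduces them. Let $\Gamma$ be the group generated by the matrices $I+cE_{ij}$ with $c\in\R$ and $(j,i)\in\CF$.

Fix $\delta\in(0,1)$. In the linear case, assume that $\hat\CG$ is a DAG. In the nonlinear case, assume that $\CG_0$ is a DAG. Give the free nodes positive integer ranks $r(i)$ that increase strictly along the edges of that DAG, and give all other nodes rank zero. Put
\[
\theta=\frac{\delta}{nR},\qquad q_i=\theta^{2r(i)},\qquad Q=\diag(q_1,\dots,q_n).
\]
Let $\Theta$ be the random matrix that fixes the free coordinates and applies independent, uniformly distributed rotations to the blocks. If there are $N\ge1$ return edges, let $\Sigma$ be independent of $\Theta$ and uniformly distributed on the $2N$ shears
\begin{equation}\label{shear}
I\pm\sqrt{Nq_i/q_j}\;E_{ji},\qquad(j,i)\text{ a return edge}.
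\end{equation}
If there are none, let $\Sigma=I$.

\begin{lemma}\label{le:law}
Let $Y=\Theta\Sigma$ in the linear case and $Y=\Theta$ in the nonlinear case. Then $Y$ takes values in a compact subset of $\Gamma$, and
\[
z^\top Q\,\E\big[Y^{-1}f(t,Yz)\big]\le-(1-\delta)z^\top Qz
\]
for all $t,z$ and all $f\in\CL_R$, respectively all $f\in\CN_R$. \tri
\end{lemma}

\begin{lemma}\label{le:real}
Let $Y$ be a random matrix with values in a compact subset of $\Gamma$, and let $\delta'>0$. There is a sinusoidal waveform on $\CF$ such that $\Psi$ is $2\pi$-periodic and
\[
\big\|\bar f(t,z)-\E[Y^{-1}f(t,Yz)]\big\|\le\delta'\|z\|
\]
for all $t,z$ and all $f\in\CN_R$. \tri
\end{lemma}

\begin{pfof}{Theorems~\ref{th:lin}(I) and \ref{th:non}(I)}
Take $\delta=(1-\gamma)/3$ and $Y$ as in Lemma~\ref{le:law}. Apply Lemma~\ref{le:real} with $\delta'=\delta\min_iq_i$. Since $\|Q\|\le1$, every $f$ in the class satisfies $z^\top Q\bar f(t,z)\le-(1-2\delta)z^\top Qz$. As $1-2\delta>\gamma$, Lemma~\ref{le:avg} gives the claim.
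\end{pfof}

The resulting input is deterministic and depends only on $\CG$, $\CF$, $R$, and $\gamma$. We have not tried to make it small. The shears \eqref{shear} can grow exponentially with the depth of the DAG.

\subsection{Limits of open-loop control}

We now prove the converse statements. In each proof, $i_0\to i_1\to\dots\to i_L=i_0$ is a cycle of free nodes. Its indices are read modulo $L$, and \emph{edge $k$} means $(i_{k-1},i_k)$. If the cycle lies in $\hat\CG$, then \eqref{zero} gives
\begin{equation}\label{nil}
\ell_{i_{k-1}}(t)\,b_{i_k}(t')=0\qquad\text{for all }t,t'.
\end{equation}

The first proof switches on one edge at a time and passes a growing signal around the cycle.

\begin{pfof}{Theorem~\ref{th:lin}(II)}
Let $J_k=[2k-2,2k]$ for $k\ge1$. Let $\beta(t)$ be the distance from $t$ to the nearest even integer, so that $\int_{J_k}\beta\,dt=1$. For signs $\sigma_k=\pm1$ to be chosen, set
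\[
M(t)=-I+8\sigma_k\beta(t)E_{i_ki_{k-1}},\qquad t\in J_k.
\]
This system belongs to $\CL_8$. Take $x(0)=e_{i_0}$, and let $z=e^t\Psi(t)^{-1}x$. On $J_k$,
\[
\dot z=8\sigma_k\beta(t)\,b_{i_k}(t)\,\ell_{i_{k-1}}(t)z.
\]
By \eqref{nil}, for each fixed $t'$ the quantity $\ell_{i_{k-1}}(t')z(t)$ is constant on $J_k$. Hence
\[
\xi_{k-1}:=\int_{J_k}\beta\,\ell_{i_{k-1}}(t)z(2k-2)\,dt=\int_{J_k}\beta\,e^tx_{i_{k-1}}(t)\,dt.
\]
By \eqref{one}, $\xi_0=1$ and, for every $t'$,
\[
\ell_{i_k}(t')z(2k)=\ell_{i_k}(t')z(2k-2)+8\sigma_k\xi_{k-1}.
\]
Integrating against $\beta(t')$ over $J_{k+1}$ gives $\xi_k=\zeta_k+8\sigma_k\xi_{k-1}$, where $\zeta_k$ and $\xi_{k-1}$ depend only on $\sigma_1,\dots,\sigma_{k-1}$. Choose $\sigma_k$ so that the two terms do not have opposite signs. Then $|\xi_k|\ge8^k$, and $\max_{J_{k+1}}\|x\|\ge8^ke^{-2k-2}$. This tends to infinity because $e^2<8$.
\end{pfof}

For constant weights, we use a trace coefficient that averaging cannot alter.

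\begin{pfof}{Theorem~\ref{th:lin}(III)}
For $a\in[-R,R]^L$, let $M=-I+\sum_ka_kE_{i_ki_{k-1}}$. The functional matrix is $\bar M=-I+X(a)$, where $X(a)=\sum_ka_kN_k$ and $N_k$ is the mean of $b_{i_k}(s)\ell_{i_{k-1}}(s)$. The trace of $N_{k_p}\cdots N_{k_1}$ is the iterated mean, over $s_1,\dots,s_p$, of
\begin{equation}\label{word}
\prod_{u=1}^p\ell_{i_{k_{u+1}-1}}(s_{u+1})\,b_{i_{k_u}}(s_u),
\end{equation}
with $u$ read modulo $p$. By \eqref{nil}, $\tr N_k^2=0$.

Let $k_1,\dots,k_L$ be an ordering of all the edges of the cycle. By \eqref{zero}, the product \eqref{word} vanishes unless $i_{k_u}\preceq i_{k_{u+1}-1}$ for every $u$. The map $i_{k_u}\mapsto i_{k_{u+1}-1}$ permutes the nodes of the cycle. A permutation of a finite partially ordered set that sends each element to itself or to a larger one is the identity. Thus only the $L$ orderings with $k_{u+1}\equiv k_u+1$ contribute, and by \eqref{one} each contributes one. The coefficient of $a_1\cdots a_L$ in $\tr X(a)^L$ is therefore $L$. No other monomial of degree $L$ is odd in every variable, so
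\begin{equation}\label{coef}
LR^L=2^{-L}\sum_{\sigma\in\{\pm1\}^L}\sigma_1\cdots\sigma_L\,\tr X(R\sigma)^L.
\end{equation}

Suppose that the eigenvalues $\lambda$ of $X(a)$ satisfy $\re\lambda\le1$ for every $a$ in the box. Replacing $a$ by $-a$ gives $|\re\lambda|\le1$, and hence $\tr X(a)^2\le n$. Taking $a$ with two entries $\pm R$ and all others zero gives $2R^2|\tr N_kN_l|\le n$ for $k\ne l$. It follows that $|\tr X(a)^2|\le nL(L-1)/2$ throughout the box, and
\[
\sum|\lambda|^2=2\sum(\re\lambda)^2-\tr X(a)^2\le nL^2\le R^2.
\]
Thus $|\tr X(a)^L|\le R^L$, which contradicts \eqref{coef} since $L\ge2$. So, for some $a$, the matrix $\bar M$ has an eigenvalue with positive real part.

Choose $\alpha>0$ below that real part and different from the real part of every eigenvalue of $\bar M$. Put $B=e^{\bar M-\alpha I}$. Lyapunov equations on the stable and unstable subspaces of $B$ give a symmetric $H$ such that $B^\top HB-H$ is positive definite and $z_0^\top Hz_0>0$ for some $z_0$.

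The mean of an almost periodic function is uniform in the starting time. By finite-time averaging, the transition matrices $B_{\varepsilon,p}$ of $z=\Psi(t/\varepsilon)^{-1}x$ over $[p,p+1]$ therefore tend to $e^{\bar M}$ as $\varepsilon\to0$, uniformly in $p$. For small $\varepsilon$, the positive definiteness persists when $B$ is replaced by $e^{-\alpha}B_{\varepsilon,p}$. Along the solution from $z_0$, the sequence $e^{-2\alpha p}z(p)^\top Hz(p)$ is then positive and increasing. Hence $z$ and $x$ are unbounded.
\end{pfof}

\begin{remark}
Part (III) remains true if, as in \cite{Nobili}, all edges have nonzero weights and opposite edges have equal signs. For $L\ge3$, perturb the unstable example slightly. For $L=2$, first take one of $a=\pm(R,R)$, for which $\tr X(a)^2=2R^2>n$. \tri
\end{remark}

In the nonlinear case, the cycle may contain return edges, and \eqref{nil} fails. We use the coupling $|x_j|$ and follow sets of solutions. If all solutions are bounded, the reachable sets grow slowly, so one of them is almost invariant. This step is borrowed from the classical construction of F{\o}lner sets in groups of slow growth. We then show that the cycle rules out an almost invariant set.

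\begin{pfof}{Theorem~\ref{th:non}(II)}
\emph{Step 1: a family of systems.} Label a cycle of $\CG_0$ so that $m:=i_0$ is $\preceq$-minimal among its nodes. Let $\CV'$ be the set of nodes $j$ with $i_k\preceq j$ for some $k$. The systems below leave $\R^{\CV'}$ invariant, and we restrict them and $\Psi$ to this subspace. No edge of $\CF$ leads from $\CV'$ to $m$, because $m$ is minimal and free. Therefore row $m$ of both $\Psi(t)$ and $\Psi(t)^{-1}$ equals $e_m^\top$. Put
\[
\eta=\frac1{4n},\qquad T=\frac{\eta}{n+1},\qquad\rho=\frac2{\eta T}.
\]
For each window $[pT,(p+1)T)$, choose a pair $(k,\tau)\in\{1,\dots,L\}\times[0,T]$. Set
\[
f(t,x)=-x+\rho\,|x_{i_{k-1}}|\,e_{i_k},\qquad pT\le t<pT+\tau,
\]
and $f=-x$ on the rest of the window. Every sequence of choices defines a member of $\CN_{R_n}$, where $R_n=2\rho(1/T+2)$.

The variable $z=e^t\Psi(t)^{-1}x$ is constant between pulses. During a pulse,
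\begin{equation}\label{pulse}
\dot z=\rho\,b_{i_k}(t)\,|\ell_{i_{k-1}}(t)z|.
\end{equation}
Let $\varphi_{p,k}^\tau$ be the flow of \eqref{pulse} from $pT$ to $pT+\tau$. It is a homeomorphism that preserves volume. Indeed, $\ell_{i_{k-1}}(t)b_{i_k}(t)=0$ at equal times, so the field is divergence free when $|\cdot|$ is replaced by a smooth approximation, and one can pass to the limit. The coordinate $z_m$ is constant along \eqref{pulse} if $k<L$. If $k=L$, then $\dot z_m=\rho|\ell_{i_{L-1}}(t)z|\ge0$.

\emph{Step 2: an almost invariant set.} Suppose that all solutions of all these systems are bounded. Consider the pairs consisting of an initial state with $\|x(0)-e_m\|\le1/2$ and a sequence of choices. They form a compact metrizable space, which is covered by the closed sets $\{\sup_p\|x(pT)\|\le\kappa\}$, $\kappa=1,2,\dots$. By Baire's theorem, one of these sets has an interior point. Hence there are a nonempty open set of initial states and fixed choices for the first $p_0$ windows such that $\|x(pT)\|\le\kappa$ for all $p$, whatever the later choices.

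Let $K_{p_0}$ be the corresponding open set of values of $z(p_0T)$, and define
\[
K_{p+1}=\bigcup_{k,\tau}\varphi_{p,k}^\tau(K_p),\qquad p\ge p_0.
\]
These sets are open and lie in $\{z_m>0\}$. On this half-space, use the measure $d\nu=z_m\,dz$. Since $\det\Psi=1$ and $z_m=e^tx_m$, there is $C$ with
\[
0<\nu(K_p)\le Ce^{(n+1)pT}=Ce^{\eta p}.
\]
As $e^\eta<1/(1-\eta)$, some $p$ satisfies $\nu(K_p)\ge(1-\eta)\nu(K_{p+1})$. Fix it, and write $K=K_p$, $K'=K_{p+1}$, and $\varphi_k^\tau=\varphi_{p,k}^\tau$. Multiply $dz$ by a constant so that $\nu(K')=1$. The flows preserve volume and do not decrease $z_m$. Thus, for all $k$ and $\tau$,
\begin{equation}\label{folner}
\varphi_k^\tau(K)\subseteq K',\qquad\nu(\varphi_k^\tau(K))\ge1-\eta.
\end{equation}

\emph{Step 3: no coordinate on the cycle is often small.} Define
\begin{align*}
S_k(\tau)&=\{z\in K':|\ell_{i_k}(pT+\tau)z|<z_m\},\\
P_k&=\frac1T\int_0^T\nu(S_k(\tau))\,d\tau.
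\end{align*}
Then $P_0=0$, since $\ell_m(t)z=z_m$. Let $1\le k<L$, so that $\varphi_k^\tau$ preserves $z_m$ and $\nu$. For $\tau,\tau'\in[0,T]$, \eqref{folner} gives
\begin{multline}\label{split}
\nu(S_k(\tau'))\le\eta+\nu(S_{k-1}(\tau))\\
+\nu\{z\in K:\varphi_k^\tau(z)\in S_k(\tau')\setminus S_{k-1}(\tau)\}.
\end{multline}
Fix $z\in K$ and $\tau'$, and let $\psi(\tau)=\ell_{i_k}(pT+\tau')\varphi_k^\tau(z)$. By \eqref{one},
\[
\frac{d\psi}{d\tau}=\rho\,|\ell_{i_{k-1}}(pT+\tau)\varphi_k^\tau(z)|\ge0.
\]
If $z$ belongs to the last set in \eqref{split}, then $|\psi(\tau)|<z_m$ and $d\psi/d\tau\ge\rho z_m$. Because $\psi$ is nondecreasing, the set of such $\tau$ has length at most $2/\rho$. By Fubini's theorem, the average over $\tau$ of the last term in \eqref{split} is at most $2/(\rho T)=\eta$. Averaging also over $\tau'$ gives $P_k\le P_{k-1}+2\eta$. Therefore $P_{L-1}\le2\eta(L-1)$.

\emph{Step 4: the last edge.} Since $\varphi_L^\tau$ preserves volume, $\nu(\varphi_L^\tau(K))=\int_K(\varphi_L^\tau(z))_m\,dz$. Differentiating and using \eqref{folner}, we find
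\begin{align*}
\frac d{d\tau}\nu(\varphi_L^\tau(K))
&=\rho\int_{\varphi_L^\tau(K)}|\ell_{i_{L-1}}(pT+\tau)z|\,dz\\
&\ge\rho\,\nu\big(\varphi_L^\tau(K)\setminus S_{L-1}(\tau)\big)\\
&\ge\rho\big(1-\eta-\nu(S_{L-1}(\tau))\big).
\end{align*}
By \eqref{folner}, the integral of the left side over $[0,T]$ is at most $\eta$. The integral of the right side is at least $\rho T(1-2n\eta)=1/\eta$. This contradicts $\eta<1$.
\end{pfof}

\subsection{Control input placement}

Let $p_{\rm L}$ and $p_{\rm N}$ be the least sizes of placements for which $\hat\CG$ and $\CG_0$, respectively, are DAGs. Call $\CG$ \emph{reciprocal} if $(i,j)\in\CE$ implies $(j,i)\in\CE$. For such a graph, let $\mathrm{vc}(\CG)$ be the least number of nodes that touch every edge.

\begin{theorem}[\textbf{Placement of vibrational control}]\label{th:place}
(I) For every $\CG$, the edges of any depth-first search forest form a placement whose residual is a DAG. Hence $p_{\rm L}\le n-1$, with equality for a directed ring. Moreover, $p_{\rm N}\le2(n-1)$.

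(II) If $\CG$ is reciprocal, then $\mathrm{vc}(\CG)\le p_{\rm L}\le p_{\rm N}\le2\,\mathrm{vc}(\CG)$. Computing $p_{\rm L}$ or $p_{\rm N}$ is NP-hard, even for reciprocal graphs.

(III) If $\CG$ is reciprocal and the residual of $\CF$ has a cycle, there is a single $f\in\CC_2$ for which \eqref{sys} has an unbounded solution under every input on $\CF$. \tri
\end{theorem}

By (III), in a reciprocal network the condition of Theorem~\ref{th:lin} remains necessary even if the weights are constant and known to the designer, provided that zero weights are allowed.

\begin{pfof}{Theorem~\ref{th:place}}
(I) For a forest, all nodes are free. In a depth-first search, the first node discovered on a cycle becomes an ancestor of the other nodes of that cycle, by the white-path theorem \cite{CLRS}. The edge of the cycle that enters this node is thus a return edge. In a directed ring, a return edge requires all the other $n-1$ edges to be vibrated, and a block requires all $n$. For the last bound, take a spanning in-tree and a spanning out-tree with a common root in each strongly connected component of $\CG$. Then no node on a cycle of $\CG$ is free.

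(II) If $\hat\CG$ is a DAG, every cycle contains a node of a block or the tail of a return edge. Either is the head of an edge of $\CF$. Applied to the cycles of length two, this gives $|\CF|\ge\mathrm{vc}(\CG)$. Since $\hat\CG$ is a subgraph of $\CG_0$, we have $p_{\rm L}\le p_{\rm N}$. Vibrating both directions of the edges of a maximal matching uses at most $2\,\mathrm{vc}(\CG)$ edges and leaves no edge in $\CG_0$.

Now let $\mathcal H$ be a reciprocal graph with $h\ge2$ nodes. Form $\CG$ by adding $h+1$ nodes, each joined in both directions to all other nodes. The new nodes and a minimum cover of $\mathcal H$ together form a minimum cover of $\CG$. Some cycle passes through exactly these nodes, since they can be arranged with no two old nodes consecutive. Vibrating it leaves no edge in $\CG_0$. Hence $p_{\rm L}=p_{\rm N}=h+1+\mathrm{vc}(\mathcal H)$, and computing $\mathrm{vc}(\mathcal H)$ is NP-hard \cite{Karp}.

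(III) A cycle of $\hat\CG$ has an edge $(j,i)$ with $j\not\preceq i$, because its nodes are free. Also $i\not\preceq j$, because this is not a return edge. Take $M=-I+2(E_{ij}+E_{ji})$ and $x(0)=e_i+e_j$. The solution is supported on the nodes reachable in $\CF$ from $i$ or $j$. No edge of $\CF$ leads from those nodes to $i$ or $j$. Thus $x_i(t)=x_j(t)=e^t$ for every input.
\end{pfof}

\section{Conclusions}

We have characterized the sets of edges from which one open-loop input can stabilize all networks of stable scalar nodes with unknown time-varying couplings, within arbitrarily large given bounds. A vibrated path neutralizes any linear edge that leads back to its start. A vibrated cycle stabilizes its own nodes, even under nonlinear couplings. The converse results show that every cycle of the network must be handled by one of these mechanisms, and by the second one in the nonlinear case.

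For general graphs, our converses against arbitrary inputs use time variation. We have not characterized the placements for constant linear couplings under inputs outside the high-frequency scaling \eqref{vib}, or for time-invariant nonlinear couplings. The least amplitude needed on a given placement is also not determined here.

\appendix

\begin{pfof}{Lemma~\ref{le:inv}}
Since $\tr U=0$, Liouville's formula gives $\det\Psi=1$. The number $\ell_i(t)b_j(t')$ is the entry $ij$ of the transition matrix $\Psi(t)\Psi(t')^{-1}$. In its Peano--Baker series, the entry $ij$ of the term of order $k\ge1$ is a sum over walks of length $k$ from $j$ to $i$ in $\CF$. There are no such walks if $j\not\preceq i$, or if $j=i$ is free. In both cases, only the identity term remains.
\end{pfof}

\begin{pfof}{Lemma~\ref{le:avg}}
Below, $C$ denotes constants that depend only on $n,R,\Psi$, and $Q$. The variable $z=\Psi(t/\varepsilon)^{-1}x$ satisfies $\dot z=g(t/\varepsilon,t,z)$, where $g(s,t,z)=\Psi(s)^{-1}f(t,\Psi(s)z)$. This function vanishes at $z=0$, is $C$-Lipschitz in $z$, and satisfies the variation estimate of Assumption~\ref{as}(iii) with $C\mu$ in place of $\mu$.

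Let $h=2\pi\varepsilon\le1$ and $\Delta=\mu(t+h)-\mu(t)\le R$. By Gr\"onwall's inequality, $\|z(t')-z(t)\|\le Ch\|z(t)\|$ for $t'\in[t,t+h]$. Freezing the last two arguments of $g$ on this interval gives
\[
\|z(t+h)-z(t)-h\bar f(t,z(t))\|\le Ch(h+\Delta)\|z(t)\|.
\]
Hence $W=z^\top Qz$ satisfies
\[
W(t+h)\le\exp\big(-2\gamma_0h+Ch(h+\Delta)\big)W(t).
\]
Over $k$ consecutive periods, the numbers $\Delta$ sum to at most $R(kh+1)$. If $Ch(1+R)\le2(\gamma_0-\gamma)$, it follows that $W(t_0+kh)\le e^{CR}e^{-2\gamma kh}W(t_0)$. The estimate within one period, together with the boundedness of $\Psi$ and $\Psi^{-1}$, gives the claim for $x$.
\end{pfof}

\begin{pfof}{Lemma~\ref{le:law}}
For distinct $i,j,k$, the group commutator of $I+cE_{ik}$ and $I+E_{kj}$ is $I+cE_{ij}$. By induction along a path, $I+cE_{ij}\in\Gamma$ whenever $j\preceq i$ and $j\ne i$. So $\Gamma$ contains the shears \eqref{shear}. Shears generate the special linear group, so $\Gamma$ also contains the rotations of every block. This proves the first claim.

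Consider an edge $(j,i)$ with $r(i)>r(j)$, a vector $y$, and $w=Q^{1/2}y$. Then $q_i|y_iy_j|\le\theta|w_iw_j|$. Summing over any set of such edges gives
\begin{equation}\label{forward}
R\sum q_i|y_iy_j|\le nR\theta\|w\|^2=\delta\,y^\top Qy.
\end{equation}

\emph{Linear case.} Fix $t$, and let $M=M(t)$ and $M'=\E[\Theta^\top M\Theta]$. Entries between free nodes are the same in $M$ and $M'$. A uniform rotation in dimension at least two has mean zero. Hence all entries of $M'$ between a block and its complement vanish. For a block $\CS$, the vector $(\Theta z)_\CS$ is uniform on a sphere, so
\[
z_\CS^\top M'_{\CS\CS}z_\CS=\frac{\tr M_{\CS\CS}}{|\CS|}\|z_\CS\|^2\le-\|z_\CS\|^2.
\]
Next, for $i\ne j$,
\begin{multline*}
(I-cE_{ji})M'(I+cE_{ji})\\
=M'+c(M'E_{ji}-E_{ji}M')-c^2m'_{ij}E_{ji}.
\end{multline*}
Averaging over \eqref{shear} gives
\[
\bar M:=\E[Y^{-1}MY]=M'-\sum_{(j,i)\text{ return}}\frac{q_i}{q_j}\,m_{ij}E_{ji}.
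\]
In $z^\top Q\bar Mz$, a return edge $(j,i)$ contributes $q_im_{ij}z_iz_j$ through $M'$, and the opposite amount through the sum. The blocks and the free diagonal entries contribute at most $-z^\top Qz$. The remaining terms come from the edges of $\hat\CG$, and \eqref{forward} bounds them by $\delta z^\top Qz$.

\emph{Nonlinear case.} Let $x=\Theta z$. Since $Q$ commutes with $\Theta$, we have $x^\top Qx=z^\top Qz$ and
\[
z^\top Q\,\Theta^{-1}f(t,\Theta z)=\sum_iq_ix_if_i(t,x).
\]
Let $x^{(i)}$ be $x$ with its $i$th entry set to zero. Assumption~\ref{as}(ii) gives
\[
x_if_i(t,x)\le-x_i^2+x_if_i(t,x^{(i)}).
\]
The block components of $x$ are independent and uniform on spheres. If $i$ lies in a block, the law of $x$ is therefore invariant under $x_i\mapsto-x_i$, and the last term has mean zero. If $i$ is free, that term is at most $R\sum_{(j,i)\in\CE}|x_ix_j|$, and every edge in this sum has $r(i)>r(j)$. Multiplying by $q_i$, summing, and applying \eqref{forward} to $y=x$ completes the proof.
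\end{pfof}

\begin{pfof}{Lemma~\ref{le:real}}
Consider the functions $A\mapsto A^{-1}f(t,Az)/\|z\|$, indexed by $f\in\CN_R$, $t$, and $z\ne0$. On any compact set of invertible matrices, they have a common bound and a common Lipschitz constant. Each approximation below is therefore uniform in $f,t,z$.

First, up to an arbitrarily small error, we may assume that $Y$ takes finitely many values $A_1,\dots,A_d\in\Gamma$. Put $A_0=I$. Each $A_kA_{k-1}^{-1}$ is a finite product of generators $I+cE_{ij}$. Such a generator is the transition matrix of the pulse $V=(c/h)E_{ij}$ of duration $h$. Concatenating pulses, we steer $\Psi$ through $A_1,\dots,A_d$ during $[0,\pi]$. In the remaining time we set $V=0$, resting at each $A_k$ for a time proportional to its probability. The matrices visited form a compact set that does not depend on $h$. As $h\to0$, the average over $[0,\pi]$ thus tends to the expectation with respect to $Y$.

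Fix a small $h$, and replace $V$ by a partial sum of its Fourier sine series on $[0,\pi]$. These sums are inputs on $\CF$ and converge to $V$ in $L^1(0,\pi)$. By Gr\"onwall's inequality, the corresponding $\Psi$ converge uniformly on $[0,\pi]$. A sufficiently long partial sum therefore gives the required accuracy for the average over $[0,\pi]$.

Finally, we use time reversal, as in the return method of \cite{Coron}. The new waveform is odd, so $\Psi(-s)$ and $\Psi(s)$ solve the same initial value problem and are equal. In particular, $\Psi(-\pi)=\Psi(\pi)$. Since the waveform is $2\pi$-periodic, so is $\Psi$. As $\Psi$ is even, the average over a period equals the average over $[0,\pi]$.
\end{pfof}

\end{document}
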